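\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\parhead}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\dapp}{d^{\mathrm{app}}}
\newcommand{\dphys}{d^{\mathrm{phys}}}
\newcommand{\Qm}{Q_{\max}}

\title{Opposite Faces and Hidden-Mass Widths of Softmax Attention States: A Calculus Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention history whose values are all equal gives the same answer to every query, but its keys become visible once further tokens are appended. He and Yu determined how many continuous coordinates such histories require, for scalar keys, for orthogonal keys, and for sessions that share keys. Their proofs combine the Borsuk--Ulam theorem, an exact formula for the append distance, and a comparison with Thompson's metric. We prove the same theorems, with the same thresholds and suffix horizons, without any of these three tools. We fix one test, consisting of a suffix and a query, for each parameter of the family. The test outputs determine the history, which gives the upper bound. They also separate the opposite faces of a cube of histories, which gives the lower bound by Stokes' formula. One inequality covers both real suffix masses and unit-weight tokens.
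\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{} compressed key--value cache has to remain accurate after the sequence grows. For keys $k_j\in\R^{d_k}$ and scalar values $v_j$, a softmax head answers the query $q$ with $N(q)/D(q)$, where
\begin{equation}\label{eq:base}
 N(q)=\sum_{j=1}^L v_je^{q^\top k_j},\qquad
 D(q)=\sum_{j=1}^L e^{q^\top k_j}.
\end{equation}
If every value equals $M$, so does every answer. The mass $D(q)$ still matters, because it sets the weight of the history against later tokens. This raises the question: \emph{how many real numbers, depending continuously on such a history, must be kept in order to predict its outputs after an append?}

He and Yu~\cite{heyu} answer it for three families, using the continuous widths of DeVore, Howard, and Micchelli~\cite{devore}. Below an explicit error threshold, no parameter of the family can be saved. For example, $L$ keys on orthogonal axes require exactly $L$ coordinates at an accuracy that does not depend on $L$.

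Our proof rests on one observation. If a history of mass $D$ receives a suffix of mass $t$ and value $-M$, its output becomes $M(D-t)/(D+t)$, whose sign compares $D$ with $t$. We arrange a cube of histories so that the $i$-th such comparison distinguishes the $i$-th pair of opposite faces. An accurate encoder must then keep every pair of opposite faces apart. A map into fewer dimensions cannot do this.

\parhead{Results and supporting argument.}
The main width theorem of~\cite{heyu} is given there in four statements: Theorems~13, 15, and~18 and Corollary~14. We prove all four.
\begin{itemize}
\item \textbf{Results.} Theorem~\ref{thm:line} treats scalar keys, Theorem~\ref{thm:orth} orthogonal keys, and Theorem~\ref{thm:joint} shared keys. Each includes the lower bound, the matching exact encoder, and the version for unit-weight appends.
\item \textbf{Supporting argument.} All three follow from Proposition~\ref{prop:test}, which uses only the identity~\eqref{eq:tanh} and Lemma~\ref{lem:faces}. The appendix, on which nothing else depends, shows that the orthogonal threshold for real suffix masses is sharp.
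\end{itemize}

\parhead{Scope and attribution.}
The model, the families, and the three theorems are due to He and Yu. We also keep their computation of the orthogonal masses and, for scalar keys, their use of Vandermonde matrices, Newton's identities, and a variance bound. Lemma~\ref{lem:faces} is a classical form of Lebesgue's covering lemma~\cite{lebesgue,brouwer}. We prove it by adapting the well-known integral proof of the no-retraction theorem~\cite{kannai,carbery}. Our contribution is the reduction in Proposition~\ref{prop:test} and its application to the three families. No result of~\cite{heyu} is assumed, and neither is any fixed-point, degree, or dimension theorem. Section~\ref{sec:related} compares the two proofs.

\section{States, Continuation Models, and Widths}
\label{sec:model}

\subsection{Distances and Codes}

Fix $M>0$ and a nonempty compact set $\Q\subset\R^{d_k}$. Let $\K$ be the set of pairs $S=(N,D)$ of continuous real functions on $\Q$ with $D>0$ and $|N|\le MD$. After a suffix of mass $t\ge0$ and mean value $g\in[-M,M]$, the output is
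\[
 O_{t,g}(S;q)=\frac{N(q)+tg}{D(q)+t}.
\]
The \emph{relaxed distance} is
\[
 \dapp(S,\hat S)=\sup_{q,t,g}\,
 \bigl|O_{t,g}(S;q)-O_{t,g}(\hat S;q)\bigr|.
\]
For a horizon $H\in\{1,2,\dots,\infty\}$, the \emph{physical distance} $\dphys_H$ is the same supremum restricted to $g=-M$ and integers $0\le t\le H$. These suffixes consist of $t$ copies of the token with key $0$ and value $-M$. The physical distance of~\cite{heyu} is $\dphys_\infty$. For $B$ sessions, each distance extends to $\K^B$ as the maximum over sessions.

\begin{definition}[Codes and widths]\label{def:width}
Let $\F\subseteq\K^B$ and let $d$ be one of these distances. An \emph{$r$-code} is a $d$-continuous encoder $E:\F\to\R^r$ with an arbitrary decoder $G:\R^r\to\K^B$. Its error is $\sup_{S\in\F}d(S,G(E(S)))$. The width $w_r$ is the infimum of the errors of all $r$-codes. We say that $\F$ has \emph{dimension $m$ below $\e$} in $d$ if
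\begin{enumerate}
\item $w_r\ge\e$ for every $0\le r<m$, and
\item some $m$-code satisfies $G(E(S))=S$ on $\F$.
\end{enumerate}
\end{definition}

In that case $w_m=0$, the distance $d$ separates the points of $\F$, and $m$ is the least number of coordinates that achieves any given tolerance in $[0,\e)$.

\subsection{Constant-Output Histories}

Write $S_k=(MD_k,D_k)$ for the state~\eqref{eq:base} with keys $k=(k_1,\dots,k_L)$ and all values equal to $M$. Its output is $M$ when $t=0$. For $t>0$, the formula $(D-t)/(D+t)=\tanh(\frac12\log(D/t))$ gives
\begin{equation}\label{eq:tanh}
 O_{t,g}(S_k;q)=\frac{M+g}{2}+\frac{M-g}{2}
 \tanh\frac{\log D_k(q)-\log t}{2}.
\end{equation}
Let $\rho=\max_{q\in\Q}\|q\|_2$. Moving each key by at most $\eta$ changes $\log D_k(q)$ by at most $\rho\eta$, and $\tanh$ is $1$-Lipschitz. Hence states depend continuously on keys:
\begin{equation}\label{eq:cont}
 \dphys_H(S_k,S_{k'})\le\dapp(S_k,S_{k'})
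 \le\frac{M\rho}{2}\max_j\|k_j-k_j'\|_2.
\end{equation}

\section{Widths from Opposite Faces}
\label{sec:faces}

\subsection{Collisions on a Cube}

Let $I^m=[-1,1]^m$, with faces $I_i^\pm=\{x\in I^m:x_i=\pm1\}$.

\begin{lemma}[Opposite faces collide]\label{lem:faces}
If $E:I^m\to\R^r$ is continuous and $r<m$, then $E(I_i^+)\cap E(I_i^-)\ne\emptyset$ for some $i$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Suppose $r\ge1$ and the compact sets $E(I_i^+)$ and $E(I_i^-)$ are disjoint for every $i$. This persists under small uniform perturbations, so by Weierstrass approximation we may take $E$ polynomial. Choose smooth $\chi_i:\R^r\to\R$ equal to $\pm1$ on $E(I_i^\pm)$, and put $f_i=\chi_i\circ E$. Then $f_i=x_i=\pm1$ on $I_i^\pm$.

The $(m-1)$-form
\[
 \omega_i=(f_i-x_i)\,dx_1\wedge\dots\wedge dx_{i-1}
 \wedge df_{i+1}\wedge\dots\wedge df_m
\]
restricts to zero on every face. Indeed, its coefficient vanishes on $I_i^\pm$, and for $j\ne i$ both $x_j$ and $f_j$ are constant on $I_j^\pm$. Stokes' formula gives $\int_{I^m}d\omega_i=\int_{\partial I^m}\omega_i=0$. Now $d\omega_i=(-1)^{i-1}(\alpha_{i-1}-\alpha_i)$, where
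\[
 \alpha_i=dx_1\wedge\dots\wedge dx_i\wedge df_{i+1}\wedge\dots\wedge df_m.
\]
So $\alpha_0,\dots,\alpha_m$ have the same integral, and
\[
 \int_{I^m}\det\Bigl(\frac{\partial f_i}{\partial x_j}\Bigr)dx
 =\int_{I^m}dx=2^m.
\]
But $f$ factors smoothly through $\R^r$, so by the chain rule this determinant is identically zero, a contradiction.
\end{proof}

\subsection{One Set of Tests for Both Bounds}

A \emph{probe} is a session together with a query in $\Q$. Given $m$ probes, let $\Phi_i(S)$ be the logarithm of the mass of $S\in\K^B$ at the $i$-th probe.

\begin{proposition}[Fixed-test criterion]\label{prop:test}
Let $\F\subseteq\K^B$ consist of tuples of states $S_k$, and fix $m$ probes. Assume:
\begin{enumerate}
\item[(i)] $\Phi=(\Phi_1,\dots,\Phi_m)$ is injective on $\F$.
\item[(ii)] There are $c\in\R^m$, $\delta>0$, and a map $x\mapsto S(x)$ from $I^m$ to $\F$, with keys continuous in $x$, such that for every $i$,
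\[
 \pm\bigl(\Phi_i(S(x))-c_i\bigr)\ge\delta/2\qquad(x\in I_i^\pm).
\]
\end{enumerate}
Then $\F$ has dimension $m$ below $\e=M\tanh(\delta/4)$ in $\dapp$. If $1\le e^{c_i}\le H$ for all $i$, it also has dimension $m$ below $\frac89\e$ in $\dphys_H$.
\end{proposition}
\begin{proof}
Put $t_i=e^{c_i}$ if $d=\dapp$, and $t_i=\lceil e^{c_i}\rceil$ if $d=\dphys_H$. For $S\in\K^B$, let $T_i(S)$ be the output $O_{t_i,-M}$ at the $i$-th probe. By the definition of $d$ and by~\eqref{eq:tanh},
\begin{align}
 |T_i(S)-T_i(\hat S)|&\le d(S,\hat S)&&\text{on }\K^B,\label{eq:lip}\\
 T_i&=M\tanh\frac{\Phi_i-\log t_i}{2}&&\text{on }\F.\label{eq:T}
\end{align}

\emph{Upper bound.} The map $T=(T_1,\dots,T_m)$ is continuous by~\eqref{eq:lip}, and injective on $\F$ by (i) and~\eqref{eq:T}. Encode with $T$ and decode with its inverse, extended arbitrarily outside $T(\F)$.

\emph{Lower bound.} Take an $r$-code with $r<m$. By~\eqref{eq:cont}, Lemma~\ref{lem:faces} applies to $x\mapsto E(S(x))$. It gives $x^\pm\in I_i^\pm$ whose states $S^\pm$ have the same reconstruction $\hat S$. Put $u=\frac12(c_i-\log t_i)$ and $v=\delta/4$. By~\eqref{eq:lip}, \eqref{eq:T}, (ii), and the addition formula,
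\begin{align}
 d(S^+,\hat S)+d(S^-,\hat S)
 &\ge M\bigl[\tanh(u+v)-\tanh(u-v)\bigr]\nonumber\\
 &=\frac{2\e\,(1-\tanh^2u)}{1-\tanh^2u\,\tanh^2v}\nonumber\\
 &\ge2\e\,(1-\tanh^2u).\label{eq:gap}
\end{align}
In the relaxed case $u=0$, so the error is at least $\e$. In the physical case $e^{c_i}\le t_i\le2e^{c_i}$. Then $|\tanh u|=(t_i-e^{c_i})/(t_i+e^{c_i})\le\frac13$, so the error is at least $\frac89\e$.
\end{proof}

\section{Single-Session and Collective Widths}
\label{sec:widths}

It remains to check (i) and (ii) for each family. Every horizon condition below allows $H=\infty$.

\subsection{Scalar Keys}

\begin{theorem}[Scalar keys; {\cite[Thm.~13, Cor.~14]{heyu}}]\label{thm:line}
Let $d_k=1$, $L\ge1$, $h>0$, and $\Qm=Lh$. Suppose $\Q$ contains $q_i=ih$ for $1\le i\le L$, and fix $k_1^0<\dots<k_L^0$. Then the matrix
\[
 J_{ij}=q_ip_{ij},\qquad p_{ij}=e^{q_ik_j^0}/D_{k^0}(q_i),
\]
is invertible. Put $\mu=\|J^{-1}\|_{\infty\to\infty}^{-1}$. Let $0<a\le2\mu/\Qm^2$ be such that every tuple in $C_a=k^0+[-a,a]^L$ is strictly increasing.
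\begin{enumerate}
\item In $\dapp$, the family $\{S_k:k\in C_a\}$ has dimension $L$ below
\[
 \e_{\mathrm{hm}}=M\tanh\frac{2a\mu-\frac12\Qm^2a^2}{4}
 \ge M\tanh\frac{a\mu}{4}>0.
\]
\item If $C_a\subset(0,K_{\max}]^L$ and $H\ge Le^{\Qm K_{\max}}$, it has dimension $L$ below $\frac89\e_{\mathrm{hm}}$ in $\dphys_H$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Injectivity.} With $z_j=e^{hk_j}$, the masses $D_k(q_i)=\sum_jz_j^i$ are the first $L$ power sums of the $z_j$. By Newton's identities they determine $\prod_j(z-z_j)$, and hence the increasing tuple $k$. This is (i). At $k=k^0$, the matrix $J$ is the Vandermonde matrix $(z_j^{i-1})$ with rows and columns rescaled by positive numbers, so it is invertible.

\emph{Faces.} For $x\in I^L$ put $y=a\mu J^{-1}x$ and $S(x)=S_{k^0+y}$. This state belongs to the family because $\|y\|_\infty\le a$. The function $\psi(s)=\log\sum_jp_{ij}e^{sq_iy_j}$ satisfies $\psi(0)=0$ and $\psi'(0)=(Jy)_i=a\mu x_i$. Its second derivative is the variance of the numbers $q_iy_j$ under weights proportional to $p_{ij}e^{sq_iy_j}$, so $0\le\psi''\le\Qm^2a^2$. By Taylor's theorem,
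\[
 \Phi_i(S(x))-\Phi_i(S(0))=\psi(1)\in a\mu x_i+\bigl[0,\tfrac12\Qm^2a^2\bigr].
\]
Thus (ii) holds with $c_i=\Phi_i(S(0))+\frac14\Qm^2a^2$ and $\delta=2a\mu-\frac12\Qm^2a^2\ge a\mu$.

Under the hypotheses of part 2, all probe masses lie in $[1,H]$. By (ii), $e^{c_i}$ lies between two of them. Proposition~\ref{prop:test} gives both parts.
\end{proof}

\subsection{Orthogonal Keys}

For the next two theorems, let $d_k\ge L\ge2$ and $\Qm>0$. Let $e_1,\dots,e_L$ be orthonormal, and suppose $\Q$ contains $q_j=\Qm e_j$ for $1\le j\le L$. Put $K_0=\Qm^{-1}\log(L-1)$. For $\theta\in\R^L$, let $S[\theta]$ be the history with keys $(K_0+\theta_j)e_j$ and all values $M$.

\begin{theorem}[Orthogonal keys; {\cite[Thm.~15]{heyu}}]\label{thm:orth}
Let $a>0$ and $\e_{\mathrm{orth}}=M\tanh(\Qm a/4)$. The family $\{S[\theta]:\theta\in[-a,a]^L\}$ has dimension $L$ below $\e_{\mathrm{orth}}$ in $\dapp$. It has dimension $L$ below $\frac89\e_{\mathrm{orth}}$ in $\dphys_H$ whenever $H\ge(L-1)(e^{\Qm a}+1)$.
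\end{theorem}
\begin{proof}
At $q_j$, the $j$-th key contributes $(L-1)e^{\Qm\theta_j}$ and each other key contributes $1$. The mass is therefore
\begin{equation}\label{eq:mass}
 (L-1)(e^{\Qm\theta_j}+1)
 =2(L-1)\cosh\Bigl(\frac{\Qm\theta_j}{2}\Bigr)e^{\Qm\theta_j/2}.
\end{equation}
The left side determines $\theta_j$, which gives (i). For $S(x)=S[ax]$, the right side gives (ii) with $\delta=\Qm a$ and $e^{c_j}=2(L-1)\cosh(\Qm a/2)\in[1,H]$. Apply Proposition~\ref{prop:test}.
\end{proof}

\subsection{Shared and Private Keys}

\begin{theorem}[Collective dimension; {\cite[Thm.~18]{heyu}}]\label{thm:joint}
Let $B,s,p\ge1$, $L=s+p$, and $a,b>0$. Consider the family of all tuples
\[
 \bigl(S[\theta,\phi_1],\dots,S[\theta,\phi_B]\bigr),\quad
 \theta\in[-a,a]^s,\ \phi_\ell\in[-b,b]^p.
\]
In $\dapp$, it has dimension $s+Bp$ below
\[
 \e_{\mathrm{coll}}=M\tanh\bigl(\Qm\min\{a,b\}/4\bigr),
\]
and each single-session marginal has dimension $s+p$ below $\e_{\mathrm{coll}}$. The same holds below $\frac89\e_{\mathrm{coll}}$ in $\dphys_H$ whenever $H\ge(L-1)(e^{\Qm\max\{a,b\}}+1)$. Below these thresholds, joint coding therefore gains the factor $B(s+p)/(s+Bp)$ over separate coding. The exact code can be chosen so that each session reads only $s$ shared coordinates and $p$ of its own.
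\end{theorem}
\begin{proof}
Probe the first session at $q_1,\dots,q_s$, and every session at $q_{s+1},\dots,q_L$. By~\eqref{eq:mass}, each of these $m=s+Bp$ masses depends on exactly one parameter and determines it. This gives (i).

Write the $i$-th parameter as $a_ix_i$, where $a_i\in\{a,b\}$ is its radius. Then~\eqref{eq:mass} gives (ii) with $\delta=\Qm\min\{a,b\}$ and $e^{c_i}=2(L-1)\cosh(\Qm a_i/2)\in[1,H]$. Proposition~\ref{prop:test} applies, and the marginals are the case $B=1$. Finally, each coordinate $T_i$ of the exact encoder determines its own parameter, so a session needs only the shared coordinates and its private ones.
\end{proof}

\section{Related Work, Comparison of Proofs, and Scope}
\label{sec:related}

\begin{table}[!t]
\centering
\caption{Ingredients of the Two Proofs}
\label{tab:compare}
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}L{16mm}L{38mm}L{29mm}@{}}
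\toprule
\textbf{Step}&\textbf{He and Yu~\cite{heyu}}&\textbf{This paper}\\
\midrule
Collision&Borsuk--Ulam theorem, cited&Lemma~\ref{lem:faces}, proved by calculus\\
Continuity&Positive-cone lift and Thompson's metric (Thm.~7)&$\tanh$ is Lipschitz\\
Separation&Exact optimization over suffixes (Lem.~3, Prop.~4)&One fixed suffix per probe\\
Unit-weight appends&A further estimate against the relaxed optimum (Cor.~14)&The same inequality~\eqref{eq:gap}\\
Exact encoder&Inverse parametrization, shown continuous by compactness once each distance is shown to be a metric&The tests themselves, $1$-Lipschitz by definition\\
Scalar keys&Vandermonde, Newton, variance bound&Retained\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with the Original Proof}

The proof in~\cite{heyu} is the only earlier one known to us, and Table~\ref{tab:compare} sets it beside ours. It finds two antipodal parameters with the same code and then computes the distance between their states. We choose the tests before the encoder is given and never compute a distance. Because the same tests also form the exact encoder, both bounds in both continuation models come from one proposition.

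The topological step is lighter as well. The antipodal relation is more than the problem needs, since any two points on opposite faces are already distinguished by a test. That weaker collision has the short proof given in Lemma~\ref{lem:faces}. For scalar keys the probes are coupled, and the substitution $y=a\mu J^{-1}x$ produces suitable faces with no loss in the threshold. Remark~\ref{rem:converse} shows that Theorem~\ref{thm:orth} in turn implies Lemma~\ref{lem:faces}, so the lemma asserts no more than the theorem does.

\subsection{Other Related Work}

\parhead{Attention states.}
Jenkinson Alvarez~\cite[Sec.~7]{alvarez} reads hidden mass from one appended token, and obtains exact coordinate counts for zero-valued histories from invariance of domain. Those counts concern zero error. He and Yu credit the sensitivity bound $\tanh(\delta/4)$ to Yang and Li~\cite{yang}. Their sequel~\cite{heyu2} studies retained bits at finite horizons, and it too uses responses to fixed suffixes as coordinates for the mass.

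\parhead{Widths.}
Borsuk--Ulam is the customary source of lower bounds for continuous widths~\cite{devore}. Opposite faces play the corresponding role for Urysohn width; see~\cite[Lem.~2.1]{balitskiy}. Replacing the components of a map one at a time inside a Jacobian integral is a standard device, presented for the ball in~\cite{carbery}.

\subsection{Boundaries and Conclusion}

We have not reproved the general metric theory, the fixed-key widths, or the maintenance and coreset results of~\cite{heyu}. The hidden-mass theorems need none of them. They follow from two facts about finitely many probe masses: these masses determine the history, and they separate the opposite faces of a cube.

\appendices
\section{Sharpness of the Orthogonal Threshold}

Here $\Q=\{q_1,\dots,q_L\}$ consists of the orthogonal probes alone. The result concerns the relaxed distance. An analogous half-diameter formula for short physical horizons appears in~\cite[Prop.~3]{heyu2}.

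\begin{proposition}[Exact relaxed width]\label{prop:sharp}
Suppose the log-masses of a set of states $S_k$ lie, at each probe, in an interval of length $\delta$. Then some $\hat S\in\K$ is within $M\tanh(\delta/4)$ of all of them in $\dapp$. Consequently, on this $\Q$, the family of Theorem~\ref{thm:orth} has $w_r=\e_{\mathrm{orth}}$ in $\dapp$ for every $r<L$.
\end{proposition}
\begin{proof}
Since $\Q$ is finite, we may define $\hat S$ one query at a time. After rescaling masses and values, assume $M=1$ and $e^{-\delta/2}\le D\le e^{\delta/2}$. Put $C=\cosh(\delta/2)$ and $\tau=\tanh(\delta/4)$, and take the admissible pair $(\hat N,\hat D)=(1,C)$. The difference of outputs is affine in $g$ and monotone in $D$, so it suffices to check $g=\pm1$ and $D=e^{\pm\delta/2}$.

For $g=1$ the difference is
\[
 0\le\frac{C-1}{C+t}\le1-\frac1C=\frac{2\tau^2}{1+\tau^2}\le\tau.
\]
For $g=-1$, clearing denominators and using $2DC=D^2+1$ gives
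\[
 \frac{D-t}{D+t}-\frac{1-t}{C+t}
 =\frac{D-1}{D+1}\left[1-\frac{(1-t)^2}{(D+t)(C+t)}\right].
\]
The first factor is $\pm\tau$. The bracket lies in $[-1,1]$, because $2(D+t)(C+t)\ge1+t^2\ge(1-t)^2$.

For the last claim, \eqref{eq:mass} allows $\delta=\Qm a$. A constant code then attains the lower bound of Theorem~\ref{thm:orth}.
\end{proof}

\begin{remark}[The theorem implies the lemma]\label{rem:converse}
Suppose $E:I^L\to\R^r$, with $r<L$ and $L\ge2$, violated Lemma~\ref{lem:faces}. By~\eqref{eq:T} and~\eqref{eq:mass}, $x$ is a continuous function of $T(S[ax])$, so $S[ax]\mapsto E(x)$ is a continuous encoder. On the compact set of pairs with $E(x)=E(x')$, every difference of log-masses at a probe is smaller than $\Qm a$ in absolute value, and hence at most some $\delta<\Qm a$. Decoding each fiber by the first assertion of Proposition~\ref{prop:sharp} would give an error below $\e_{\mathrm{orth}}$, contrary to Theorem~\ref{thm:orth}.
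\end{remark}

\begin{thebibliography}{10}

\bibitem{heyu}
J.~He and D.~Yu, ``Append-observational geometry and nonlinear widths of softmax attention states,'' arXiv:2611.38381, 2026.

\bibitem{devore}
R.~A. DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, pp.~469--478, 1989.

\bibitem{lebesgue}
H.~Lebesgue, ``Sur la non-applicabilit\'e de deux domaines appartenant respectivement \`a des espaces \`a $n$ et $n+p$ dimensions,'' \emph{Math. Ann.}, vol.~70, pp.~166--168, 1911.

\bibitem{brouwer}
L.~E.~J. Brouwer, ``\"Uber den nat\"urlichen Dimensionsbegriff,'' \emph{J. Reine Angew. Math.}, vol.~142, pp.~146--152, 1913.

\bibitem{kannai}
Y.~Kannai, ``An elementary proof of the no-retraction theorem,'' \emph{Amer. Math. Monthly}, vol.~88, pp.~264--268, 1981.

\bibitem{carbery}
A.~Carbery, ``The Brouwer fixed point theorem and the Borsuk--Ulam theorem,'' arXiv:1205.4540, 2012.

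\bibitem{alvarez}
R.~Jenkinson Alvarez, ``Prediction is not a sufficient memory state,'' arXiv:2610.13881, 2026.

\bibitem{yang}
Yang and Li, arXiv:2608.21541, 2026, Theorem~C.1, as cited in~\cite{heyu}.

\bibitem{heyu2}
J.~He and D.~Yu, ``Finite-horizon observability and streaming complexity of softmax attention,'' arXiv:2612.10650, 2026.

\bibitem{balitskiy}
A.~Balitskiy and A.~Berdnikov, ``Local-to-global Urysohn width estimates,'' arXiv:2008.07718, 2020.

\end{thebibliography}
\end{document}
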